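# Stability Limits of Age Truncation in Dual-AoI Transmission Scheduling with Exponential Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**—Schedulers based on the Age of Information (AoI) are often computed and run with every age truncated at a cap. This paper asks how large the cap must be to keep an exponential AoI cost finite. We use the dual-AoI model of Zhang, Cao and Cao, in which $N$ sensors with Bernoulli arrivals and one-packet buffers share $M<N$ transmissions per slot over a Markov channel. Transition probabilities are positive, and success probabilities lie strictly between 0 and 1. Suppose that each cost grows at a rate $\varepsilon$ below its stability limit, and that the channel, rather than the arrivals, sets these limits. For $M=1$ and identical success probabilities, the smallest cap at which some stationary policy is stable equals $((N-1)\ln(1/\varepsilon)+O(1))/\varepsilon$. It is $\Theta(1/\varepsilon)$ for $M=1$ with distinct limits, and $\Theta(\ln(1/\varepsilon))$ for $M\ge2$. We then analyze the policy-improvement algorithm proposed for this model. For a large common cap, distinct growth rates and sufficiently frequent arrivals, we find its exact stability threshold, which can exclude instances that other policies stabilize. With suitable sensor-dependent caps and base probabilities, the same algorithm stabilizes every stabilizable instance.

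## I. Introduction

In wireless monitoring, a center tracks many physical processes through sensors that share a lossy channel. The Age of Information (AoI) measures how old the center's latest sample is. For an unstable process, the estimation error grows exponentially with this age. The first requirement on a scheduler is therefore stability, meaning a finite long-run average cost.

Zhang, Cao and Cao [1] study this problem with random data arrivals and a Gilbert–Elliott channel. They track the age at the local sensor (AoLI) and the age at the receiver (AoRI). Their structure-informed scheduling policy (SISP) applies one step of policy improvement to a randomized schedule. The algorithm truncates both ages, its complexity is expressed in terms of the caps, and its simulations cap the AoRI at 7. The stability condition in [1], however, does not involve the caps.

Truncation discards information exactly when an exponential cost is largest. After a long run of losses, every AoRI sits at the cap, and the scheduler cannot tell which sensor has waited longest. It may then spend its next $N-1$ successes on the other sensors. Such episodes are rare, but they can repeat, and they determine whether the cost is finite.

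This paper quantifies that effect. The main contributions are as follows, under the model assumptions of Section III.

1. We prove lower bounds on the cap for every stationary policy, including randomized ones, when the channel sets the stability limits. With one transmission per slot, identical success probabilities and margin $\varepsilon$, the cap must be at least $((N-1)\ln(1/\varepsilon)-O(1))/\varepsilon$.
2. We match this bound, including its leading constant, by a rule that reads one bit per sensor. We also obtain the tight orders $1/\varepsilon$ for one transmission per slot with distinct limits, and $\ln(1/\varepsilon)$ for $2\le M<N$.
3. We find the stability threshold of SISP with a large common cap, assuming distinct growth rates and sufficiently frequent arrivals. Its loss need not vanish as the cap grows. Suitable sensor-dependent caps and base probabilities remove the loss, without either assumption.

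Section II reviews related works, and Section III gives the model. Section IV states the results, Section V gives numerical examples, and Section VI concludes. The proofs are in the appendices.

*Notations:* $\rho(\cdot)$ is the spectral radius, $\mathbf 1$ is the all-ones vector, $a\wedge b=\min\{a,b\}$, and $a^+=\max\{a,0\}$. The letter $C$ denotes a positive constant that may change between occurrences. It may depend on $N$, $M$, the channel and the arrival rates, but not on $\varepsilon$, the cap or time.

## II. Related Works

Stability has mainly been studied for policies that see the ages exactly. For one sensor on a Markov channel, Liu et al. [2] give a necessary and sufficient spectral condition. For several sensors with independent losses, Wu et al. [3] give a per-sensor necessary condition and a sufficient condition based on grouping. Chang et al. [4] also study stability on static channels. Liu et al. [5] obtain an exact condition for several processes whose Markov channel statistics do not depend on the sensor. Srivastava et al. [6] show that oldest-first scheduling attains the best tail exponent of the maximum age on erasure channels.

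Random arrivals with one-packet buffers are analyzed for linear age by Kadota and Modiano [7]. Finite-state approximation of average-cost problems is developed by Sennott [8] and applied to AoI by Hsu et al. [9]. That theory concerns convergence as the cap grows. It does not give the cap at which a truncated policy stabilizes the true system, and we know of no earlier bounds on that cap. Table I summarizes the comparison.

Our proofs use two standard tools: exponential supermartingales and the change of measure given by a Perron eigenvector.

**Table I. Comparison with related works**

| Reference | Random arrivals | Markov channel | Stability result | Bounds on a stabilizing cap |
|---|---|---|---|---|
| [2], [5] | No | Yes | Yes | No |
| [3], [4] | No | No | Yes | No |
| [1] | Yes | Yes | Yes (see Remark 2) | No |
| This work | Yes | Yes | Yes | Lower and upper |

## III. System Model and Problem Formulation

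### A. Channel Model

The channel state $\vartheta(k)$, $k\ge0$, is a finite Markov chain whose transition matrix $\Omega$ has positive entries. Two states give the Gilbert–Elliott model. After observing $\vartheta(k)$, the scheduler chooses $d_i(k)\in\{0,1\}$ with $\sum_{i=1}^N d_i(k)\le M$, where $1\le M<N$.

Given the past and this decision, the indicators $\theta_i(k)$ are independent Bernoulli variables with means $p_i(\vartheta(k))\in(0,1)$, and they are independent of $\vartheta(k+1)$. Sensor $i$ has a *delivery* in slot $k$ if $d_i(k)\theta_i(k)=1$.

Write $P_i=\mathrm{diag}\{p_i(x)\}$. Let $\underline p$ and $\bar p$ be the smallest and largest of all the $p_i(x)$.

### B. Dual AoI and Cost

Packets reach sensor $i$ as a Bernoulli process of rate $\lambda_i\in(0,1]$. These processes are independent of each other, of the channel and of the $\theta_j$. The AoLI $L_i(k)$ is $0$ if a packet arrives in slot $k$, and is $L_i(k-1)+1$ otherwise. The AoRI satisfies

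$$
R_i(k+1)=\begin{cases}L_i(k)+1,&\text{if } i \text{ has a delivery in slot }k,\\ R_i(k)+1,&\text{otherwise.}\end{cases}
$$

Initially $L_i(0)=0$ and $R_i(0)=1$. Thus $L_i\le R_i$, and $R_i$ increases by at most one per slot.

The cost of sensor $i$ is $f_i(n)=e^{r_in}-1$, with $r_i>0$. A policy is *stable* if

$$
\mathcal C=\limsup_{T\to\infty}\frac1T\sum_{k=1}^T\sum_{i=1}^N\mathbb E f_i(R_i(k))<\infty .
$$

The cost is always evaluated at the true ages. Define

$$
c_i=-\ln\rho(\Omega(I-P_i)),\qquad \ell_i=-\ln(1-\lambda_i),\qquad \chi_i=c_i\wedge\ell_i .
$$

The network is *channel-limited* if $c_i\le\ell_i$ for all $i$. This holds whenever the arrival rates are close enough to one.

**Lemma 1.** *If some causal policy is stable, then $r_i<\chi_i$ for every $i$.*

*Proof:* See Appendix A.

### C. Problem Formulation

A policy is *$K$-truncated* if it draws $d(k)$, using fresh randomness, from a fixed distribution determined by

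$$
\bar s(k)=\big((L_i(k),\,R_i(k)\wedge K)_{i=1}^N,\ \vartheta(k)\big).
$$

The policy may also truncate the AoLIs or use smaller caps for some sensors. Hence this class contains SISP, and every stationary optimal policy of a truncated Markov decision process, whenever the AoRI caps are at most $K$.

**Problem 1.** For small $\varepsilon>0$, set $r_i=\chi_i-\varepsilon$ for all $i$. Find the least cap $K^*(\varepsilon)$ at which some $K$-truncated policy is stable.

## IV. Stability under Age Truncation

### A. Lower Bounds for Every Truncated Policy

**Theorem 1.** *Let the network be channel-limited. For all sufficiently small $\varepsilon$:*

1. *$K^*(\varepsilon)\ge C^{-1}\ln(1/\varepsilon)$.*
2. *If $M=1$ and the $c_i$ are not all equal, then $K^*(\varepsilon)\ge 1/(C\varepsilon)$.*
3. *If $M=1$ and $P_1=\dots=P_N$, then*
$$
K^*(\varepsilon)\ge\frac{(N-1)\ln(1/\varepsilon)-C}{\varepsilon}.
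$$

*Proof:* See Appendix B.

These bounds do not depend on how the policy is computed. Further policy iterations or an exact solution on the truncated state space cannot avoid them.

### B. A Matching Scheduling Policy

The following rule needs only the indicators of $R_i(k)\ge K$. It uses neither the AoLIs nor the channel state.

> **Algorithm 1: Priority at the Cap**
>
> Number the sensors so that $\chi_1\ge\dots\ge\chi_N$. In each slot $k$:
>
> 1. If some sensor has $R_j(k)\ge K$, schedule the lowest-numbered such sensor. Call it the *primary* sensor.
> 2. If $M\ge2$, draw $J(k)$ uniformly from $\{1,\dots,N\}$. Schedule it too, unless it is already the primary sensor.

**Theorem 2.** *For any arrival rates and all sufficiently small $\varepsilon$, Algorithm 1 gives the following bounds.*

1. *If $M\ge2$, then $K^*(\varepsilon)\le C\ln(1/\varepsilon)$.*
2. *If $M=1$ and the $\chi_i$ are distinct, then $K^*(\varepsilon)\le C/\varepsilon$.*
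3. *If $M=1$, then*
$$
K^*(\varepsilon)\le\frac{(N-1)\ln(1/\varepsilon)+C}{\varepsilon}.
$$

*Proof:* See Appendices C and D.

For channel-limited networks, Theorems 1 and 2 give the three tight results in Table II.

**Table II. The smallest stabilizing cap as $\varepsilon\to0$**

| Setting | $K^*(\varepsilon)$ |
|---|---|
| $M=1$, identical $P_i$ | $(N-1)\varepsilon^{-1}\ln(1/\varepsilon)+O(\varepsilon^{-1})$ |
| $M=1$, distinct $c_i$ | $\Theta(\varepsilon^{-1})$ |
| $2\le M<N$ | $\Theta(\ln(1/\varepsilon))$ |

The cost increases with each $r_i$. Lemma 1 and Theorem 2 therefore show that an instance is stabilizable exactly when

$$
r_i<\chi_i\quad\text{for all }i. \tag{1}
$$

So $\varepsilon$ is the true stability margin. A second transmission per slot leaves the region (1) unchanged, but reduces the required cap exponentially in the settings of Table II.

**Remark 1.** The proofs of Theorems 1 and 2 use only that $f_i$ is nonnegative and nondecreasing, with $n^{-1}\ln f_i(n)\to r_i$. They thus cover the estimation cost of [1] for unstable plants $A_i$ with positive definite process noise, where $r_i=2\ln\rho(A_i)$.

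**Remark 2.** The condition stated in [1, Theorem 4 and Corollary 1] is $r_i<-\ln\rho(\Omega(I-\lambda_iP_i))$. It agrees with (1) when $\lambda_i=1$. Otherwise it is stricter, because it counts a success only when a packet arrives in the same slot. The examples in Section V show that it does not ensure stability of the truncated algorithm.

### C. Stability of the Structure-Informed Scheduling Policy

We now fix rates $r_i$ satisfying (1). SISP takes base probabilities $q_i\in(0,1)$ with $\sum_iq_i\le M$, and a cap $K_i\ge2$ that we apply to both ages of sensor $i$.

For each sensor, SISP computes the relative value function $Q_i$ of the truncated chain in which that sensor is scheduled independently with probability $q_i$. The cost in this computation is $\bar f_i(n)=f_i(n\wedge K_i)$. SISP then chooses a feasible action minimizing the expected next value of $\sum_iQ_i$. Ties may be broken arbitrarily.

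Define

$$
b_i(q)=-\ln\rho(\Omega(I-qP_i)),\qquad a_i=b_i(q_i)\wedge r_i,\qquad g_i=r_iK_i-a_i(K_i-R_i)^+ .
$$

In this subsection and its proofs, constants may also depend on the fixed rates, base probabilities and ratios between caps.

**Lemma 2.** *SISP maximizes $\sum_id_iI_i$, where*

$$
I_i=p_i(\vartheta)\sum_{n\ge0}\big[(\Omega(I-q_iP_i))^n\mathbf 1\big](\vartheta)\,\big[\bar f_i(R_i+1+n)-\bar f_i(L_i+1+n)\big]. \tag{2}
$$

*Always $0\le I_i\le CK_ie^{g_i}$. If $L_i<R_i$ and $L_i\le K_i-2$, then $I_i\ge e^{g_i}/C$.*

*Proof:* See Appendix E.

With a common cap $K$, a sensor holding a new packet has an index of order at least $e^{(r_i-a_i)K}$, however small its AoRI. This can exceed the largest possible index of a sensor with a slower cost.

Let $r_{\min}=\min_ir_i$. The function $b_i$ is continuous and strictly increasing on $[0,1]$, from $0$ to $c_i$. Hence there is a unique $q_i^\circ\in[0,1)$ with

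$$
b_i(q_i^\circ)=r_i-r_{\min}.
$$

Let $\Sigma$ be the sum of the $N-M+1$ smallest numbers among $q_1^\circ,\dots,q_N^\circ$.

**Theorem 3.** *Assume (1), and let all sensors use the same cap $K$.*

1. *If $\Sigma<M$ and the $r_i$ are distinct, there are base probabilities for which SISP is stable for all sufficiently large $K$.*
2. *If $\Sigma>M$ and $\lambda_i\ge e^{-r_{\min}/M}$ for all $i$, there is a $K_0$ such that SISP is unstable for every $K\ge K_0$ and every choice of base probabilities.*

*Proof:* See Appendix F.

For $M=1$, the condition $\Sigma<1$ says that randomized scheduling can give each sensor a service exponent above its *excess* rate $r_i-r_{\min}$. In this sense, the improvement step compensates for exactly the smallest growth rate.

The loss disappears if the costs, rather than the ages, are capped at comparable exponential levels.

**Theorem 4.** *Assume only (1). There are base probabilities and numbers $h_i$, which can be taken arbitrarily close to $1$, such that SISP with caps $K_i=\lceil h_iK/r_i\rceil$ is stable for all sufficiently large $K$.*

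*Proof:* See Appendix F.

## V. Numerical Examples

The following examples evaluate the formulas above. Both use $M=1$, $\lambda_i=1$ and a one-state channel. Both satisfy (1) and the stability condition of [1].

### A. A Large Cap despite Small Typical Ages

Take $N=10$, $p_i=1/2$ and $e^{r_i}=1.9$. Serve the sensors cyclically, each until it succeeds. Every interdelivery time is then a sum of ten geometric variables, so this policy is stable. Its mean AoRI is 11.

For a stable $K$-truncated policy, inequality (6) of Appendix B with $D=180$ gives

$$
\binom{180}{9}\le10\cdot0.95^{-(K+180)},
$$

which forces $K\ge433$. Thus a cap about forty times the mean age is necessary.

The cyclic policy stores a pointer, so it is not $K$-truncated. Theorem 1 concerns decisions made from truncated ages, and does not cover controllers with additional memory.

### B. An Instance on Which Every Common Cap Fails

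Take $N=3$, $p_i=0.9$ and $(e^{r_1},e^{r_2},e^{r_3})=(8,8,2)$. Up to additive constants, these are the estimation costs of scalar plants with suitably scaled noise.

For any base probabilities, some $j\in\{1,2\}$ has $q_j\le1/2$. The term $n=K-2$ of (2) gives, in every state,

$$
I_j\ge0.9\cdot2^{-(K-2)}(8^K-8^{K-1})=0.9\cdot3.5\cdot4^K>0.9\,K2^K\ge I_3 .
$$

SISP therefore never schedules sensor 3, for any common cap $K\ge2$. By Theorem 4, sensor-dependent caps restore stability.

## VI. Conclusion

For channel-limited networks, we determined the smallest stabilizing cap in the three settings of Table II, with the exact leading constant in the worst case. We also found when SISP with a large common cap is stable, under the assumptions of Theorem 3, and showed how to tune it to stabilize every stabilizable instance.

Some cases remain open. We have no matching lower bounds when the arrivals set the limits, or when $M=1$ and some $c_i$ coincide without all $P_i$ being equal. Theorem 3 also leaves open the case $\Sigma=M$, the case $\Sigma<M$ with tied rates, and the case $\Sigma>M$ with infrequent arrivals.

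## Appendix A: Proof of Lemma 1

The matrix $(I-P_i)\Omega$ is positive and has spectral radius $e^{-c_i}$. By the Perron–Frobenius theorem, there are vectors $v_i$ and a constant $\Gamma$ such that

$$
(I-P_i)\Omega v_i=e^{-c_i}v_i,\qquad 1\le v_i(x)\le\Gamma. \tag{3}
$$

Moreover, for $n\ge1$, every entry of $((I-P_i)\Omega)^n$ lies between $e^{-c_in}/C$ and $Ce^{-c_in}$.

Let $n<k$. Then $R_i(k)>n$ if $\theta_i=0$ throughout slots $k-n,\dots,k-1$. The same holds if no packet reaches sensor $i$ in those slots. Hence $\Pr\{R_i(k)>n\}\ge e^{-\chi_in}/C$. Since

$$
\mathbb Ef_i(R_i(k))=(e^{r_i}-1)\sum_{n\ge0}e^{r_in}\Pr\{R_i(k)>n\}, \tag{4}
$$

the expected cost tends to infinity with $k$ whenever $r_i\ge\chi_i$. ∎

## Appendix B: Proof of Theorem 1

Fix a stable $K$-truncated policy. Under it, $\bar s(k)$ is a time-homogeneous Markov chain. Here $r_i=c_i-\varepsilon$.

By (3), each matrix

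$$
\tilde\Omega_i(x,x')=e^{c_i}(1-p_i(x))\,\Omega(x,x')\,v_i(x')/v_i(x)
$$

is stochastic and positive. Let $\eta$ be $\prod_j\lambda_j$ times the smallest entry of $\Omega,\tilde\Omega_1,\dots,\tilde\Omega_N$.

Fix a channel state $x^*$. Call slot $k$ a *reset slot* if $\vartheta(k)=x^*$ and every sensor has an arrival in it. Given all earlier slots, this has probability at least $\eta$.

Let $s^*$ be the state with $\vartheta=x^*$, all $L_j=0$, and all truncated AoRIs equal to $K$. The chain is at $s^*$ in any reset slot that follows $K$ slots without deliveries. From every state, it therefore reaches $s^*$ in exactly $K$ steps with probability at least

$$
\delta_K=\eta(1-\bar p)^{NK}.
$$

Starting from $s^*$, let $\phi_i(n)$ be the probability that $i$ has no delivery in $n$ slots. Let $\psi_i(n)$ be the probability that, in addition, $\bar s(n)=s^*$.

For all $k\ge K+n$, we have $\mathbb Ef_i(R_i(k))\ge\delta_K\phi_i(n)f_i(n)$. Thus $\phi_i(n)f_i(n)\le\mathcal C/\delta_K$. The Markov property also gives $\phi_i(mT)\ge\psi_i(T)^m$. Consequently,

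$$
\limsup_{n\to\infty}\frac{\ln\phi_i(n)}n\le-r_i,\qquad \psi_i(T)\le e^{-r_iT}\quad\text{for all }T\ge1. \tag{5}
$$

**Part 3.** Write $P$, $c$ and $r$ for the common values. Let $\theta(k)$ be the indicator $\theta_j(k)$ of the scheduled sensor, using $j=1$ in idle slots. Because all $P_j$ are equal, $(\vartheta,\theta)$ has the law of $(\vartheta,\theta_1)$ and is independent of the arrivals.

Let $D\ge N-1$ and $T=D+K$. Starting from $s^*$, let $E_D$ be the event that:

- $\theta=1$ in exactly $N-1$ of the first $D$ slots;
- $\theta=0$ in the next $K$ slots;
- slot $T$ is a reset slot.

On $E_D$, we have $\bar s(T)=s^*$, and at least one sensor has had no delivery. By (5),

$$
\Pr(E_D)\le\sum_i\psi_i(T)\le Ne^{-rT}. \tag{6}
$$

Each placement of the successes has probability $\prod_j\lambda_j$ times the $(x^*,x^*)$ entry of a product of $T$ matrices. Of these, $N-1$ equal $P\Omega$ and the rest equal $(I-P)\Omega$. Since $P\Omega\ge\underline p\,(I-P)\Omega$ entrywise,

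$$
\Pr(E_D)\ge C^{-1}\binom D{N-1}e^{-cT}.
$$

Hence $\varepsilon(K+D)\ge\ln\binom D{N-1}-C$. Take $D=\lceil N/\varepsilon\rceil$. Then $\binom D{N-1}\ge\varepsilon^{-(N-1)}$ and $\varepsilon D\le N+1$, which proves Part 3.

**A change of measure.** Fix $i$. Let $\widetilde\Pr$ be the law of the system when the channel follows $\tilde\Omega_i$ and $\theta_i\equiv0$. The policy and all other transition rules are unchanged. The lower bounds $\eta$ and $\delta_K$ remain valid.

Consider an $n$-slot trajectory of states, decisions and outcomes of scheduled transmissions in which $i$ has no delivery. The ratio of its original probability to its new probability is

$$
e^{-c_in}\,\frac{v_i(\vartheta(0))}{v_i(\vartheta(n))}\prod_{k<n:\ d_i(k)=0}\frac1{1-p_i(\vartheta(k))}. \tag{7}
$$

Let $U_n$ count the slots $k<n$ in which $i$ is not scheduled. By (7) and Jensen's inequality,

$$
\phi_i(n)\ge\Gamma^{-1}\exp\big(-c_in+\underline p\,\widetilde{\mathbb E}U_n\big).
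$$

Suppose that $\widetilde\Pr\{U_T\ge1\}\ge\delta$ from every initial state. Then $\widetilde{\mathbb E}U_n\ge\delta\lfloor n/T\rfloor$, and (5) yields

$$
\varepsilon\ge\underline p\,\delta/T. \tag{8}
$$

**Part 1.** Since $M<N$, some sensor $i$ is left unscheduled at $s^*$ with probability at least $1/N$. Apply (8) to this sensor with $T=K+1$ and $\delta=\delta_K/N$. This gives $\varepsilon\ge e^{-CK}$.

**Part 2.** Choose $i,j$ with $c_i<c_j$, and let $\varepsilon\le(c_j-c_i)/2$. Fix an integer $m$ with $e^{-(c_j-c_i)m/2}\le\eta/2$.

Starting from $s^*$, consider the event that $U_m=0$ and slot $m$ is a reset slot. Under $\widetilde\Pr$, its trajectories have no deliveries and end at $s^*$, because $M=1$. On them, the ratio (7) equals $e^{-c_im}$. The event therefore has $\widetilde\Pr$-probability at most

$$
e^{c_im}\psi_j(m)\le e^{-(c_j-c_i-\varepsilon)m}\le\eta/2.
$$

Slot $m$ is a reset slot with probability at least $\eta$. Hence $\widetilde\Pr\{U_m\ge1\}\ge\eta/2$ from $s^*$.

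From any initial state, slot $K$ is a reset slot with probability at least $\eta$. In that case, either $U_K\ge1$ or $\bar s(K)=s^*$. So $\widetilde\Pr\{U_{K+m}\ge1\}\ge\eta^2/2$ from every state. By (8), $K+m\ge\underline p\,\eta^2/(2\varepsilon)$. ∎

## Appendix C: A Tail Bound

All our stability proofs use the following estimate.

Fix a sensor $i$ with cap $K_i$, a set of sensors $\mathcal B$ containing $i$, and an integer $1\le H<K_i$. Put $c=\min_{j\in\mathcal B}\chi_j$. For given $k$ and $n\ge1$, define

$$
\mathcal E=\{R_i(k)\ge K_i+n\},\qquad W=\{k-n,\dots,k-1\}.
$$

We may assume $k-n\ge H$, since otherwise $\mathcal E$ is empty.

Call $t\in W$ *fresh* if $L_j(t)<H$ for all $j\in\mathcal B$. A *stale run* of $j\in\mathcal B$ is a maximal interval of $W$ on which $L_j\ge H$.

A delivery of $j\in\mathcal B$ in a fresh slot $t$ gives $R_j(t+1)\le H$. On $\mathcal E$, we have $R_i\ge K_i$ from slot $k-n$ through slot $k$. Hence, on $\mathcal E$, sensor $i$ has no delivery in a fresh slot.

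In each fresh slot we *designate* a sensor $j(t)\in\mathcal B$, before the outcomes of that slot are drawn. On $\mathcal E$, the designated sensor must be scheduled. When $R_i(t)<K_i$, we simply designate $i$. We use four counts:

- $G$ is the total number of stale runs of sensors in $\mathcal B$.
- $F$ is the number of fresh slots with $j(t)\ne i$.
- $A$ is the number of fresh slots in which the designated sensor has a delivery.
- $V$ is the number of maximal intervals of fresh slots on which $j(t)$ is constant.

Finally, let $\kappa=\bar p/(1-\bar p)$.

**Lemma 3.** *Let $\beta\ge0$ and $z\in(0,1]$ satisfy*

$$
1+\kappa z\le e^{\beta+c_j-c}\qquad(j\in\mathcal B\setminus\{i\}). \tag{9}
$$

*Suppose that on $\mathcal E$,*

$$
\beta F+A\ln(1/z)+V\ln\Gamma\le G\ln\Lambda+Z. \tag{10}
$$

*Here $\Lambda\ge1$ is deterministic, and $Z$ depends only on auxiliary randomness independent of the arrivals, the channel and the $\theta_j$. Then, for $0<y\le c$,*

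$$
\Pr(\mathcal E)\le\mathbb E[e^Z]\exp\Big(-n\Big[c-y-\frac{N\Lambda e^{-c(H-1)}}y\Big]\Big). \tag{11}
$$

*Proof:* Condition on all arrivals and on the auxiliary randomness. For a fresh slot $t$ with $j=j(t)$, set

$$
Y_t=e^c\,\frac{v_j(\vartheta(t+1))}{v_j(\vartheta(t))}\times
\begin{cases}1-\theta_i(t),&j=i,\\ e^{-\beta}z^{\theta_j(t)},&j\ne i.\end{cases}
$$

By (3), its mean given the past and the current decision is $e^{c-c_i}\le1$ if $j=i$. Otherwise, it is at most $e^{c-\beta-c_j}(1+\kappa z)\le1$. Thus $\prod_tY_t$ has conditional mean at most one.

The eigenvector ratios telescope on each of the $V$ intervals. If $S$ slots of $W$ are not fresh, then on $\mathcal E$,

$$
\prod_tY_t\ge e^{c(n-S)-\beta F}z^A\Gamma^{-V}\ge e^{c(n-S)}\Lambda^{-G}e^{-Z}.
$$

The last expression is determined by the conditioning. Therefore

$$
\Pr(\mathcal E)\le e^{-cn}\,\mathbb E[e^Z]\,\mathbb E[e^{cS}\Lambda^G].
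$$

Let sensor $j$ have $G_j$ stale runs of total length $S_j$. Since $S\le n$ and $S\le\sum_jS_j$,

$$
e^{cS}\Lambda^G\le e^{yn}\prod_{j\in\mathcal B}e^{(c-y)S_j}\Lambda^{G_j}.
$$

A stale run of length $m$ starting at $t$ requires that no packet arrive in the $H+m-1$ slots $t-H+1,\dots,t+m-1$. For different runs of one sensor, these intervals are disjoint, because an arrival separates them. Summing over the starting points and lengths, and using $\ell_j\ge c$, we obtain

$$
\mathbb E\big[e^{(c-y)S_j}\Lambda^{G_j}\big]
\le\sum_{g=0}^n\binom ng\Big(\Lambda\sum_{m\ge1}e^{(c-y)m-c(H+m-1)}\Big)^g
\le\Big(1+\frac{\Lambda e^{-c(H-1)}}y\Big)^n .
$$

Independence of the arrival processes now gives (11). ∎

For $\beta>0$, condition (9) always holds with $z=1\wedge(\beta/\kappa)$.

If (11) bounds $\Pr(\mathcal E)$ by $C'e^{-\gamma n}$, with $\gamma>r_i$ and $C'$ independent of $k$ and $n$, then $\sup_k\mathbb Ef_i(R_i(k))<\infty$. Here $C'$ may depend on the cap.

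## Appendix D: Proof of Theorem 2

Fix $i$, and take $K_i=K$ and $\mathcal B=\{1,\dots,i\}$, so that $c=\chi_i$. When $R_i(t)\ge K$, designate the primary sensor, which belongs to $\mathcal B$. All counts below are taken on $\mathcal E$.

Split the fresh slots at the stale runs and after each designated delivery. This gives at most $A+G+1$ intervals. Within each, $j(t)$ is nonincreasing, since the primary sensor stays at the cap until it has a delivery. Hence $V\le N(A+G+1)$. With $\Lambda_0=\Gamma^N/z$,

$$
A\ln(1/z)+V\ln\Gamma\le(A+G+1)\ln\Lambda_0. \tag{12}
$$

**Parts 2 and 3.** Let $F_j$ and $A_j$ be the contributions of sensor $j<i$ to $F$ and $A$. After a designated delivery, $j$ stays below the cap for at least $K-H$ slots. Therefore

$$
F_j+(A_j-1)(K-H)\le n .
$$

Choose $K=H+1+\lceil\beta^{-1}\ln\Lambda_0\rceil$. Then

$$
\beta F+A\ln\Lambda_0\le\beta\sum_{j<i}\big(F_j+A_j(K-H)\big)\le(N-1)\beta(n+K).
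$$

So (10) holds with $\Lambda=\Lambda_0$ and $Z=(N-1)\beta(n+K)+\ln\Lambda_0$.

Set

$$
\beta=\frac{\varepsilon-3\varepsilon^2}{N-1},\qquad y=\varepsilon^2,\qquad z=1\wedge(\beta/\kappa).
$$

Then $\Lambda_0=O(1/\varepsilon)$. Choose $H=O(\ln(1/\varepsilon))$, the same for all sensors, so that $N\Lambda e^{-\chi_N(H-1)}/y\le\varepsilon^2$.

By (11), the tail exponent of sensor $i$ is at least $\chi_i-\varepsilon+\varepsilon^2>r_i$. The policy is thus stable, and its cap is

$$
K=\frac{(N-1)\ln(1/\varepsilon)+O(1)}{\varepsilon}.
$$

This proves Part 3.

If the $\chi_j$ are distinct, then $c_j\ge\chi_j>c$ for all $j<i$. Hence (9) holds, for every $i$, with one value of $z$ independent of $\varepsilon$. The same argument now has $\Lambda_0=O(1)$ and $K=O(1/\varepsilon)$. This proves Part 2.

**Part 1.** Let $K=3H$. When $J(t)$ is not primary, generate its outcome by the event $\xi(t)\le p_{J(t)}(\vartheta(t))$, where the $\xi(t)$ are independent and uniform on $[0,1]$. This does not change the law of the system. The auxiliary randomness is $(J,\xi)$.

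Call slot $t$ *lucky for $j$* if $J(t)=j$ and $\xi(t)\le\underline p$. Divide $W$ into complete blocks of $H$ slots and a remainder. Let $\nu$ count the complete blocks in which some sensor has no lucky slot. Blocks have this property independently, each with probability at most $Ne^{-H\underline p/N}$.

Consider consecutive designated deliveries of $j$, in slots $t<t'$. Let $t''\le t'$ be the first slot after $t$ with $R_j\ge K$. The $2H$ slots preceding $t''$ lie strictly between $t$ and $t'$, and $j$ is not primary in any of them. None is both fresh and lucky for $j$, since otherwise $R_j(t'')\le3H-1$.

If one of these slots is not fresh, a whole stale run lies between $t$ and $t'$. If all are fresh, they contain a block counted by $\nu$. It follows that $A_j\le1+G+\nu$.

By (12), condition (10) holds with

$$
\Lambda=\Lambda_0^{N+1},\qquad Z=\beta n+(N+1+N\nu)\ln\Lambda_0 .
$$

Moreover,

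$$
\mathbb E\Lambda_0^{N\nu}\le\big(1+N\Lambda_0^Ne^{-H\underline p/N}\big)^n .
$$

Take $\beta=y=\varepsilon/5$ and $z=1\wedge(\beta/\kappa)$, so that $\Lambda_0=O(1/\varepsilon)$. Some $H=O(\ln(1/\varepsilon))$ makes both $N\Lambda_0^Ne^{-H\underline p/N}$ and $N\Lambda e^{-\chi_N(H-1)}/y$ at most $\varepsilon/5$. The tail exponent of every sensor $i$ is then at least $\chi_i-4\varepsilon/5>r_i$. ∎

## Appendix E: Proof of Lemma 2

Compare two copies of sensor $i$ that enter the next slot with AoRIs $R_i+1$ and $L_i+1$. Run both under the base policy, with the same arrivals, channel states, decisions and outcomes. They merge at their first delivery.

The probability of no delivery in the next $n$ slots is $[(\Omega(I-q_iP_i))^n\mathbf 1](\vartheta)$. The function $Q_i$ is bounded, and the copies merge almost surely. Iterating the equation that defines $Q_i$ therefore shows that its expected difference is the sum of the expected cost differences. Multiplying by $p_i(\vartheta)$ gives (2), the reduction in the expected next value of $Q_i$ obtained by scheduling $i$.

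We now omit the subscript $i$ and write $b=b(q)$. The matrix factor in (2) lies within constant factors of $e^{-bn}$. All terms are nonnegative, and those with $n\ge K-1$ vanish.

For $R\le K$, the inequality $a\le b\wedge r$ gives

$$
-bn+r\big((R+1+n)\wedge K\big)\le rK-a(K-R)+a .
$$

For $R>K$, each term is at most $e^{rK}$. This proves the upper bound.

For the lower bound, put $R'=R\wedge(K-1)$, so that $L<R'$. For $0\le n\le K-1-R'$, the cost difference in (2) is at least $(1-e^{-r})e^{r(R'+1+n)}$. The terms $n=0$ and $n=K-1-R'$ are thus at least constant multiples of

$$
e^{rK-r(K-R)^+}\quad\text{and}\quad e^{rK-b(K-R)^+},
$$

respectively. The larger of these equals $e^g$. ∎

## Appendix F: Proofs of Theorems 3 and 4

Both stability claims follow from one criterion.

**Lemma 4.** *Assume (1), and let $K_j=\lceil h_jK/r_j\rceil$ with $h_j>0$. Suppose that:*

- *(a) the $a_j$ are distinct;*
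- *(b) the $h_j$ are distinct, and $h_j>h_l$ implies $r_j\ge r_l$;*
- *(c) the set $\mathcal G=\{j:(1-a_j/r_j)h_j\ge\min_lh_l\}$ has fewer than $M$ elements.*

*Then SISP is stable for all sufficiently large $K$.*

*Proof:* Fix $i$ and let $\mathcal B=\{j:h_j\ge h_i\}$. By (1) and (b), $c=\min_{j\in\mathcal B}\chi_j>r_i$. Let $H=\lfloor\alpha K\rfloor$, where $\alpha>0$ is a small constant with $2\alpha\le\min_jh_j/r_j$.

*Designation.* In a fresh slot with $R_i\ge K_i$, Lemma 2 gives $I_i\ge e^{h_iK}/C$. Consider the sensors outside $\mathcal G$, together with $i$. At least one sensor of largest index in this set is scheduled, because that index is positive and fewer than $M$ sensors lie outside the set. Designate such a sensor $j$.

Since $I_j\ge I_i$, Lemma 2 gives $g_j\ge h_iK-C\ln K$. As $g_j\le h_jK+C$, this implies $j\in\mathcal B$ for large $K$. We also have

$$
g_j\le(1-a_j/r_j)h_jK+a_jR_j+C .
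$$

If $j\ne i$, then $j\notin\mathcal G$, so $R_j\ge2\alpha K$ provided that $\alpha$ is small enough and $K$ is large. The same bound holds for $j=i$.

*Counting deliveries.* Work on $\mathcal E$. Call a delivery *major* if it occurs in a fresh slot and belongs to a sensor $j\in\mathcal B$ with $R_j\ge2\alpha K$. It reduces $R_j$ to at most $\alpha K$. Hence there are at most

$$
A'=N\big(1+n/(\alpha K)\big)
$$

major deliveries in $W$, and $A\le A'$.

*Counting changes of designation.* Split the fresh slots at the stale runs and after each major delivery. This gives at most $A'+G+1$ intervals.

Suppose that, within one interval, the designation changes from $j$ in slot $t-1$ to $l$ in slot $t$. Both AoRIs increase by one between these slots, and both are at least $2\alpha K$ in slot $t$. So both bounds of Lemma 2 apply to both sensors in both slots. Since $I_j\ge I_l$ in slot $t-1$ and $I_l\ge I_j$ in slot $t$,

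$$
|g_j(t)-g_l(t)|\le C\ln K. \tag{13}
$$

From the first such change until the interval ends, both AoRIs increase by one per slot. Thus $g_j-g_l$ has at most three linear pieces. Until both sensors reach their caps, its slope is $a_j-a_l$, $a_j$ or $-a_l$, and none of these is zero. Afterwards it equals $(h_j-h_l)K+O(1)$.

Therefore (13) holds in only $O(\ln K)$ of these slots. Summing over pairs and intervals gives

$$
V\le C(A'+G+1)\ln K .
$$

*Conclusion.* Take $\beta=y=(c-r_i)/4$ and $z=1\wedge(\beta/\kappa)$. Then (10) holds with $\Lambda=K^C$ and $Z=\beta n+C(1+n/K)\ln K$. By (11), the tail exponent of sensor $i$ is at least

$$
c-\frac{c-r_i}2-O\Big(\frac{\ln K}K\Big),
$$

which exceeds $r_i$ for large $K$. ∎

**Proof of Theorem 3, Part 1.** Set $h_j=r_j$, so that every cap equals $K$. For the $N-M+1$ sensors that define $\Sigma$, choose $q_j$ slightly above $q_j^\circ$. Give the other sensors small positive probabilities.

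Since $\Sigma<M$, this can be done with $\sum_jq_j\le M$, with $b_j(q_j)<r_j$ for all $j$, and with the $b_j(q_j)$ distinct. Each of the $N-M+1$ chosen sensors then satisfies $r_j-a_j<r_{\min}$. Hence $|\mathcal G|\le M-1$, and Lemma 4 applies.

**Proof of Theorem 3, Part 2.** Put $\delta=(\Sigma-M)/N$. For any admissible base probabilities, at least $M$ sensors satisfy $q_j\le q_j^\circ-\delta$. Otherwise, $N-M+1$ of the probabilities would sum to more than $\Sigma-N\delta=M$.

Fix $M$ such sensors. Each has $q_j^\circ>0$, and hence $r_j>r_{\min}$. The index (2) is nonincreasing in $q_j$. Applying Lemma 2 at the fixed value $q_j^\circ-\delta$ therefore gives

$$
I_j\ge e^{(r_{\min}+\delta')K}/C\qquad\text{whenever }L_j=0,
$$

where $\delta'>0$ and $C$ do not depend on the base probabilities.

A sensor $i$ with $r_i=r_{\min}$ always has $I_i\le Ke^{r_{\min}K}$, by (2). For $K$ beyond a threshold independent of the base probabilities, $i$ is thus unscheduled whenever all $M$ chosen sensors have an arrival. Consequently, for $n<k$,

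$$
\Pr\{R_i(k)>n\}\ge\big(\min_j\lambda_j\big)^{Mn}\ge e^{-r_{\min}n}.
$$

By (4), the average cost is infinite. ∎

**Proof of Theorem 4.** Choose small positive $q_j$ for which the $b_j(q_j)$ are distinct and $b_j(q_j)<r_j$. Choose distinct $h_j$ near $1$, ordered as the $r_j$ are, with ties resolved arbitrarily. Since $1-a_j/r_j<1$ for every $j$, the set $\mathcal G$ is empty once the $h_j$ are close enough to $1$. Lemma 4 applies. ∎
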